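# Causal Effect Identification without Disentanglement: Mixed Latent Confounders and Post-treatment Variables in Piecewise Entire Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates recorded after treatment can mix latent confounders with latent variables that the treatment has changed. The Confounder-identifiable VAE (CiVAE) removes the resulting bias by recovering every latent variable and then classifying them with independence tests. We show that neither step is needed for identification when the decoder, its left inverse and the interventional latent laws are assembled piecewise from entire functions. This class includes injective ReLU decoders and affine coupling flows over neural structural equations with Gaussian noise. We assume a finite-valued treatment, positivity, no confounders outside the latent vector, and a known measurement noise law. The causal effect is then identified for every measurable propensity score and every outcome mechanism, although the latent variables are not. No independence, faithfulness, rank or genericity condition is required. The result also covers treatment sequences of known order whose time-varying confounders are merged into one record. We further bound the ambiguity for a binary treatment when the densities extend only to a complex neighborhood, and prove uniform consistency over compact model families with strict overlap and bounded outcomes. In the linear Gaussian case of fixed dimension, the minimax rate is $n^{-1/10}$. It improves to $n^{-1/6}$ for unequal arms and to $n^{-1/2}$ when confounder imbalance is bounded away from zero.

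## 1 Introduction

Causal inference from observational data usually begins by deciding which covariates precede the treatment. Confounders must be controlled, whereas controlling a consequence of the treatment can create bias (Rosenbaum, 1984). When covariates are collected afterwards, this decision may be impossible, because a single feature can carry both kinds of information. Proxy methods such as CEVAE (Louizos et al., 2017) then control both.

Consider a hospital discharge record. It reflects the patient's condition at admission, which influenced the first prescription. It also reflects the response to that drug, which influenced the second prescription. The analyst knows the prescriptions and their order, but not which aspects of the record existed at each decision.

Zhu et al. formalize the single-treatment problem as *latent post-treatment bias* and propose CiVAE. Their method identifies each latent coordinate, using the treatment and outcome as auxiliary variables, and then recognizes confounders by the collider they form at the treatment. This route has three limitations. First, its rank condition excludes continuous additive-noise outcome models with four or more latent variables (Appendix B.1). Second, it needs at least two confounders. Third, it needs conditional independences, of which a complete latent graph has none. It therefore leaves open whether the effect can be identified when the latent variables can be neither recovered nor classified.

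We answer this question positively for finite-valued treatments in *piecewise entire* models, defined in Section 3.1. Suppose that two such models fit the same data, and move the post-treatment variables of the first while holding its confounders fixed. Along this motion, the propensity score of the second model extends to an entire function that omits $0$ and $1$. By Picard's theorem it is constant. Combining this with the symmetric statement shows that the two propensity scores agree.

Theorem 4.1, our main result, carries out this argument for treatment sequences, under sequential ignorability, positivity and a known noise law. Since it rests on functional form, we also study its stability. Theorem 4.3 gives a dimension-free bound for a binary treatment when analyticity holds only in a complex neighborhood. Theorem 4.4 gives uniform consistency on compact families. Theorem 5.1 determines the minimax rates in the linear Gaussian case.

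## 2 Problem Formulation

Let $T=(T_1,\dots,T_K)$ be treatments given in a known order, each with a finite range. The latent vector is $Z=[C_1\|\cdots\|C_K\|M]\in\mathbb R^d$, and the causal order is
$$C_1,\ T_1,\ C_2,\ T_2,\ \dots,\ C_K,\ T_K,\ M .$$
The dimension $d\ge1$ and the block sizes are unknown, and blocks may be empty. For $K=1$ we write $Z=[C\|M]$, as in Zhu et al. For $k>1$, the block $C_k$ can be both a post-treatment variable and a confounder.

Let $Z(t)$ and $Y(t)$ be the latent vector and the integrable outcome under the treatment sequence $t$. We have $(Z,Y)=(Z(T),Y(T))$, and $C_k(t)$ depends only on $t_{<k}$. Throughout, we assume sequential ignorability (Robins, 1986) in the form
$$\mathbb P(T=t\mid Z(t),Y(t))=w_t(Z(t)),\qquad w_t(z)=\prod_{k=1}^K e_k(t_k\mid c_{\le k},t_{<k}).\tag{1}$$
Each $e_k$ is an arbitrary Borel probability mass function. Except in Section 5, we assume positivity, that is, $e_k>0$. The joint law of $Y(t)$ and $Z(t)$ is otherwise unrestricted.

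We observe $(X,T,Y)$, where
$$X=S+\epsilon,\qquad S=f(Z)\in\mathbb R^D,$$
and the decoder $f$ is unknown. The noise $\epsilon$ is independent of $(Z,T,Y)$. Its law is known and its characteristic function is nonzero almost everywhere, which allows $\epsilon=0$. **Our aim** is to identify the law of each $Y(t)$. For one binary treatment, this gives $ATE=\mathbb E[Y(1)-Y(0)]$.

## 3 Theoretical Analysis of the Identification Problem

### 3.1 Preliminaries and Assumptions

**Definition 1.** *A map $\mathbb R^a\to\mathbb R^b$ is **entire** if it extends to a holomorphic map $\mathbb C^a\to\mathbb C^b$. It is **piecewise entire** if $\mathbb R^a$ is a countable union of Borel sets, on each of which the map agrees with an entire map.*

Piecewise entire maps are closed under sums, products and composition. They include all networks built from affine layers, ReLU, leaky ReLU, max, GELU, sine and the exponential.

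**Assumption 1.** *The decoder $f$ is piecewise entire and has a piecewise entire left inverse $g:\mathbb R^D\to\mathbb R^d$.*

**Definition 2.** *A family $(Q_t)$ of probability densities on $\mathbb R^d$ is an **entire system** if every $\log Q_t$ is entire and, for each $k$, the marginal of $c_{\le k}$ under $Q_t$ depends only on $t_{<k}$.*

**Assumption 2.** *Each $Z(t)$ has a density $q_t$. The space $\mathbb R^d$ is a countable union of Borel sets, on each of which $(q_t)$ agrees with some entire system.*

**Lemma 3.1.** *Assumption 1 holds for injective ReLU networks, for coupling layers $(a,b)\mapsto(a,\ \exp(s(a))\odot b+m(a))$ with piecewise entire $s$ and $m$ (Dinh et al., 2017), and for their compositions. Assumption 2 holds for the structural equations*
$$Z_i(t)=m_i(Z_{<i}(t),t)+\exp\{s_i(Z_{<i}(t),t)\}\,U_i,\tag{2}$$
*where the $U_i$ are independent with entire log-densities, and $m_i,s_i$ are piecewise entire and use only the treatments that precede $Z_i$.*

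**Intuition.** Eq. (2) allows a complete latent graph, nonlinear means and variances, and interactions with the treatment. The $U_i$ may be Gaussian, and their laws need not be known. Assumption 2 restricts only the *interventional* laws. The observational density of $(Z,T)$ is $q_t(z)w_t(z)$, which can be nowhere continuous.

### 3.2 Causal Estimand

Write $S(t)=f(Z(t))$. The next lemma reduces our aim to identifying the function $w_t\circ g$.

**Lemma 3.2.** *The law of $(X,T,Y)$ determines that of $(S,T,Y)$, and the same holds with $Y$ omitted. If $g$ is a Borel left inverse of $f$ and $\psi(S(t),Y(t))$ is integrable, then*
$$\mathbb E\,\psi(S(t),Y(t))=\mathbb E\left[\frac{\mathbb 1\{T=t\}\,\psi(S,Y)}{w_t(g(S))}\right].\tag{3}$$

Both lemmas are proved in Appendix A.1. In general $w_t(g(S))$ differs from $\mathbb P(T=t\mid S)$, which also uses the traces that the treatment leaves in $S$. Substituting the latter in Eq. (3) produces latent post-treatment bias.

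### 3.3 Examples in the Gaussian Case

**Example 1 (an unidentified effect).** Let $Y=X+$ independent noise and $\gamma>0$. In the first model, $T$ is a fair coin and $X=M\sim\mathcal N(\gamma T,1)$, so $ATE=\gamma$. In the second,
$$X=C\sim\tfrac12\mathcal N(0,1)+\tfrac12\mathcal N(\gamma,1),\qquad \operatorname{logit}\mathbb P(T=1\mid C)=\gamma(C-\gamma/2),$$
so $ATE=0$. The observed laws coincide.

The second model violates Assumption 2 because its density has complex zeros. It can also be written with a Gaussian confounder and a real-analytic quantile transform as decoder. Thus neither Gaussian mixture priors nor all real-analytic decoders can be admitted. The treatment cannot be allowed to be continuous either, since a bivariate Gaussian $(T,X)$ factorizes in both causal directions.

**Example 2 (unidentified latent variables).** Let $C\sim\mathcal N(0,1)$, $M=(T,T)+\mathcal N(0,I_2)$ and $X=[C\|M]$. Put $V=(M_1-M_2)/\sqrt2$ and $M'=(M_1+M_2)/\sqrt2$. Let $C'$ be the rotation of $(C,V)$ by the angle $C^2+V^2$.

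Then $C'\sim\mathcal N(0,I_2)$, the propensity score is a function of $C'$, and the change of coordinates and its inverse are entire. Hence $[C'\|M']$ is a second model satisfying both assumptions. It has two confounders, and each of them depends on all three original latent variables.

## 4 Methodology

### 4.1 Identifiability of the Causal Effect

**Theorem 4.1.** *Consider two models from Section 2 that satisfy Assumptions 1 and 2, with possibly different latent dimensions and block sizes. If they induce the same law of $(X,T)$, then*
$$w_t(g(S))=w'_t(g'(S))\quad\text{almost surely, for every }t.$$
*If they induce the same law of $(X,T,Y)$, they induce the same law of $(S(t),Y(t))$ for every $t$.*

**Intuition.** Take one binary treatment, and let $r_t$ be the ratio of the two models' interventional densities. Equality of the observed laws gives
$$e(c)\,r_1(c,m)+(1-e(c))\,r_0(c,m)=1,\tag{4}$$
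where $e(c)=\mathbb P(T=1\mid C=c)$. For fixed $c$, the possibly rough function $e$ is only a constant. The first term is then entire in $m$ and omits $0$ and $1$, so $r_0$ and $r_1$ do not depend on $m$.

By symmetry, the ratios are pre-treatment quantities in both models. Their laws are therefore unaffected by the intervention, which forces $r_0=r_1$. Eq. (4) then gives $r_0=r_1=1$. Appendix A.2 handles several arms, several stages and the pieces.

### 4.2 Adjustment with an Entangled Representation

**Corollary 4.2.** *Let $K=1$, and let the true model satisfy Assumptions 1 and 2. Take any model in this class that reproduces the law of $(X,T)$, and let $\hat C$ be the confounder block of $g'(S)$. Then $\mathbb E[\mathbb E[Y\mid T=t,\hat C]]=\mathbb E\,Y(t)$.*

Indeed, the left side equals $\mathbb E[Y\mathbb 1\{T=t\}/\mathbb P(T=t\mid\hat C)]$, and the denominator is $w'_t(g'(S))$. Theorem 4.1 and Eq. (3) finish the proof. Even the entangled block $C'$ of Example 2 is thus a valid adjustment set, and finding such a set does not use the outcome.

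### 4.3 Generalization beyond Entire Models

Gaussian mixtures and Student distributions have log-densities that extend only part of the way into the complex domain. We bound the resulting ambiguity for one binary treatment.

**Definition 3.** *Let $\Omega\subset\mathbb C^D$ be an open set containing $\mathbb R^D$. A model whose decoder is a diffeomorphism of $\mathbb R^D$ is **$(\Omega,\lambda)$-regular** if:*

*(i) the densities of $S(0)$ and $S(1)$ extend to zero-free holomorphic functions on $\Omega$;*

*(ii) for a random $\rho\in(0,\infty]$ with $\mathbb E[1/\rho]\le\lambda$, the path $s\mapsto f(C,(1-s)M(0)+sM(1))$ on $[0,1]$ almost surely extends to a holomorphic map from $\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\rho\}$ into $\Omega$.*

For linear $f$ and $\Omega=\{|\operatorname{Im}x|<R\}$, condition (ii) holds with $\lambda=\mathbb E|S(1)-S(0)|/R$. This is the average displacement caused by the treatment, divided by the radius of analyticity.

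**Theorem 4.3.** *Suppose that an $(\Omega,\lambda)$-regular model and an $(\Omega,\lambda')$-regular model induce the same observed law. Their propensity scores, viewed as functions of $S$, satisfy*
$$\mathbb E\,(e(S)-e'(S))^2\le1.27\,(\lambda+\lambda').\tag{5}$$
*No constant below $\pi/16$ can replace $1.27$. If also $|Y|\le1$ and $e,e'\in[\eta,1-\eta]$, then $|ATE-ATE'|\le\eta^{-2}\sqrt{1.27(\lambda+\lambda')}$.*

The proof is in Appendix A.3.

### 4.4 A Uniformly Consistent Estimator

Let $\Theta$ be a finite disjoint union of compact metric spaces, with fixed block sizes on each. Each $\theta\in\Theta$ specifies $f_\theta$ and $(q_{\theta,t})$ satisfying Assumptions 1 and 2, together with regressions $\mu_{\theta,t}(z)=\mathbb E[Y(t)\mid Z(t)=z]$. We require all three to be continuous in $\theta$ for each $z$. An example is a coupling flow over Eq. (2) with Gaussian noise, fixed architecture and bounded weights, combined with all $1$-Lipschitz regressions bounded by one.

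Let $\mathcal P$ consist of the models with $\theta\in\Theta$, $|Y(t)|\le1$, and *any* measurable propensities with $w_t\ge\eta>0$. Define
$$\Phi_P(\xi)=\Big(\mathbb E[\mathbb 1\{T=t\}\exp(i\xi\cdot X)],\ \mathbb E[Y\mathbb 1\{T=t\}\exp(i\xi\cdot X)]\Big)_t,$$
with the $L^2$ norm for $\xi\sim\mathcal N(0,I_D)$. Given $n$ independent observations, let $\Phi_n$ be the empirical version. Choose $\hat P\in\mathcal P$ that minimizes $\|\Phi_{\hat P}-\Phi_n\|$ to within $n^{-1/2}$.

**Theorem 4.4.** *For every $t$, we have $\sup_{P\in\mathcal P}\mathbb E\,|\mathbb E_{\hat P}Y(t)-\mathbb E_PY(t)|\to0$.*

The proof is in Appendix A.4. By Markov's inequality, there are confidence intervals that are valid uniformly over $\mathcal P$ and whose lengths tend to zero.

## 5 Minimax Rates in the Linear Case

We now study a noisy version of the latent mediator model of Zhu et al. Let $C$ be Gaussian, let $M$ be linear in $(C,T)$ with Gaussian noise, and let $X$ be an unknown invertible linear image of $[C\|M]$. With a linear outcome, this becomes
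$$X=G+\gamma T,\qquad G\sim\mathcal N(\mu,\Sigma),\qquad Y=\alpha+\tau T+\beta\cdot X+\mathcal N(0,1),\tag{6}$$
where $T\in\{0,1\}$ and the outcome noise is independent of $(G,T)$. The propensity score $e(G)=\mathbb P(T=1\mid G)$ is any measurable function into $[0,1]$ with $e(x+s\gamma)=e(x)$ for all real $s$. The target is $ATE=\tau+\beta\cdot\gamma$.

Write $p=\mathbb P(T=1)$, and let $\delta=\mathbb E[G\mid T=1]-\mathbb E[G\mid T=0]$ be the confounder imbalance. Fix $d\ge2$. Let $\mathcal L$ be the class of these models in which $p\in[0.1,0.9]$, the eigenvalues of $\Sigma$ lie in $[0.1,10]$, and $\mu,\gamma,\alpha,\tau,\beta$ have norm at most $10$.

**Theorem 5.1.** *Fix $\kappa\in(0,0.1]$. Up to constants depending on $d$ and $\kappa$, the minimax expected absolute error for the ATE is as follows. One estimator attains all three rates.*

| Class | Minimax rate |
|---|---|
| $\mathcal L$ | $n^{-1/10}$ |
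| Models in $\mathcal L$ with $\lvert p-1/2\rvert\ge\kappa$ | $n^{-1/6}$ |
| Models in $\mathcal L$ with $\lvert\delta\rvert\ge\kappa$ | $n^{-1/2}$ |

**Intuition.** Confounding changes the shape of the covariate distribution within each arm, whereas the treatment only translates it. Substantial confounding is therefore easy to measure. The hard case is weak confounding with equal arms, where logistic slopes of order $a$ and opposite signs can give observed laws within distance $O(a^5)$. The proof is in Appendix A.5.

## 6 Conclusions

Under ignorability, positivity and a known noise law, piecewise entire models identify the effects of finite-valued treatments from covariates that mix confounders with post-treatment variables. Recovering the latent variables is unnecessary, and it can be impossible.

Our assumptions are not nested with those of CiVAE, which permits general smooth decoders. The exact theorem excludes discrete latent variables and Gaussian mixture priors. Theorem 4.4 gives no rate, and we make no claim that the estimators can be computed efficiently.

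## References

É. Borel. Sur les zéros des fonctions entières. *Acta Mathematica*, 20, 1897.

P. Burauel, F. Eberhardt, and M. Besserve. Controlling for discrete unmeasured confounding in nonlinear causal models. arXiv:2408.05647, 2024.

A. Daoud, C. Jerzak, and R. Johansson. Conceptualizing treatment leakage in text-based causal inference. arXiv:2205.00465, 2022.

L. Dinh, J. Sohl-Dickstein, and S. Bengio. Density estimation using Real NVP. In *ICLR*, 2017.

J. A. Hempel. The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky. *Journal of the London Mathematical Society*, 20, 1979.

N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2016.

D. Janzing, X. Sun, and B. Schölkopf. Distinguishing cause and effect via second order exponential models. arXiv:0910.5561, 2009.

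J. A. Jenkins. On explicit bounds in Landau's theorem II. *Canadian Journal of Mathematics*, 33, 1981.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. In *NeurIPS*, 2022.

S. Lang. *Introduction to Complex Hyperbolic Spaces*. Springer, 1987.

C. Louizos, U. Shalit, J. Mooij, D. Sontag, R. Zemel, and M. Welling. Causal effect inference with deep latent-variable models. In *NeurIPS*, 2017.

T. N. Maeda, S. Shimizu, and H. Matsui. Density ratio-based causal discovery from bivariate continuous-discrete data. arXiv:2505.08371, 2025.

J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.

J. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

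P. Rosenbaum. The consequences of adjustment for a concomitant variable that has been affected by the treatment. *Journal of the Royal Statistical Society A*, 147, 1984.

A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6, 2000.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. In *AISTATS*, 2023.

R. Zhao. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.

Y. Zhu, J. Ma, L. Wu, Q. Guo, L. Hong, and J. Li. Causal effect estimation with mixed latent confounders and post-treatment variables.

# Appendix

## A Theoretical Analysis

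We repeatedly use the *identity theorem*: an entire function that vanishes on a subset of $\mathbb R^m$ of positive Lebesgue measure vanishes on $\mathbb C^m$.

### A.1 Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* An injective ReLU network is affine and injective on each of finitely many full-dimensional polyhedra that cover its domain. On their images we use the affine left inverses, and elsewhere we set $g=0$. A coupling layer has the inverse $(a,b)\mapsto(a,\exp(-s(a))\odot(b-m(a)))$. Left inverses compose.

For Eq. (2), partition $\mathbb R^d$ so that all the functions $m_i(\cdot,t)$ and $s_i(\cdot,t)$ agree with entire branches on each piece. Choose the same branch for sequences $t$ that share the treatments preceding $Z_i$. The branches of one piece define a new system of the form (2). If $p_i$ is the density of $U_i$, its log-density is
$$\sum_i\big[\log p_i\big((z_i-m_i)\exp(-s_i)\big)-s_i\big],$$
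which is entire. Its marginal of $c_{\le k}$ uses only $t_{<k}$. It is therefore an entire system, and it agrees with $(q_t)$ on that piece. □

*Proof of Lemma 3.2.* Code $T$ by integers. The characteristic function of $(X,T,Y)$ is that of $(S,T,Y)$ times that of $\epsilon$. Division determines the former factor almost everywhere, and continuity determines it everywhere. For Eq. (3), replace $(S,Y)$ by $(S(t),Y(t))$ on $\{T=t\}$ and apply Eq. (1). □

### A.2 Proof of Theorem 4.1

We use the following extension of Picard's theorem.

**Borel's theorem** (Borel, 1897; Lang, 1987, Chapter VII). *If $v_0,\dots,v_n$ are entire on $\mathbb C$ and no difference $v_i-v_j$ with $i\ne j$ is constant, then $\exp v_0,\dots,\exp v_n$ are linearly independent over $\mathbb C$.*

**Lemma A.1.** *Let $F_1,\dots,F_n$ be holomorphic and zero-free on $\mathbb C^m$, and positive on $\mathbb R^m$. If $a_i>0$ and $\sum_ia_iF_i=1$ on a real set of positive measure, then every $F_i$ is constant.*

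*Proof.* The equation holds on $\mathbb C^m$. Restrict it to the complex line through two real points, and write each $F_i$ as the exponential of an entire function. Group the terms that are proportional. The proportionality constants are positive, so we obtain
$$(b_0-1)+\sum_{j\ge1}b_j\exp v_j=0,$$
where $b_j>0$ for $j\ge1$, and the $v_j$ and their pairwise differences are nonconstant. By Borel's theorem with $v_0=0$, the sum is empty. Thus each $F_i$ takes the same value at the two points. □

**Step I (a holomorphic change of coordinates).** By Lemma 3.2, both models give the same law of $(S,T)$. The density $\sum_tq_tw_t$ of $Z$ is positive, so its null sets are the Lebesgue null sets. Put $h=g'\circ f$ and $h'=g\circ f'$. These maps are piecewise entire, and $(h(Z),T)$ has the law of $(Z',T')$.

The Borel set $\{x:f'(g'(x))=x\}$ contains $S'$, so it contains $S$ almost surely. Hence $h'(h(z))=z$ on a Borel set $E_0$ of full measure. In particular, $h$ is injective on $E_0$. Partition $E_0$ into countably many Borel sets $E$, on each of which
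$$h=H,\qquad h'\circ h=H'\circ h,\qquad q_t=Q_t,\qquad q'_t\circ h=Q'_t\circ h$$
for entire maps $H,H'$ and entire systems $(Q_t),(Q'_t)$.

Fix such an $E$ of positive measure. The identity theorem gives $H'\circ H=\mathrm{id}$, so $d\le d'$. Exchanging the models gives $d=d'$. Then $H(\mathbb R^d)$ is open and $H\circ H'=\mathrm{id}$ on it, hence everywhere. So $H$ is invertible on both $\mathbb R^d$ and $\mathbb C^d$. With the appropriate sign, $J=\pm\det DH$ is zero-free on $\mathbb C^d$ and positive on $\mathbb R^d$.

Define
$$\tilde Q_t=(Q'_t\circ H)\,J,\qquad r_t=Q_t/\tilde Q_t .$$
Each $\tilde Q_t$ is a probability density on $\mathbb R^d$. Each $r_t$ is holomorphic and zero-free on $\mathbb C^d$, and positive on $\mathbb R^d$.

For a Borel set $A\subset E$, injectivity of $h$ on $E_0$ gives
$$\int_AQ_tw_t=\mathbb P(Z\in A,T=t)=\mathbb P'(Z'\in H(A),T'=t)=\int_A\tilde Q_t\,(w'_t\circ H).$$
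After removing a null set from $E$, we obtain
$$w'_t\circ H=r_t\,w_t\quad\text{on }E,\text{ for all }t.\tag{7}$$

We now prove, by backward induction on $k=K,\dots,0$, that *the function $r_t$ depends on $t$ only through $t_{\le k}$*. This is trivial for $k=K$. Assume it for some $k\ge1$.

**Step II (the ratios precede $T_k$ in both models).** For $s=t_{\le k}$, let $W_s(c_{\le k})=\prod_{j\le k}e_j(t_j\mid c_{\le j},t_{<j})$. Summing Eq. (7) over the later treatments gives $W'_s\circ H=r_sW_s$ on $E$. Since $\sum_sW_s=\sum_sW'_s=1$, we get
$$\sum_sW_s(c_{\le k})\,r_s(z)=1\ \text{ on }E,\qquad\sum_s\frac{W'_s(c'_{\le k})}{r_s(H^{-1}(z'))}=1\ \text{ on }H(E).\tag{8}$$

Write $z=(a,b)$ with $a=c_{\le k}$. By Fubini's theorem, the section $\{b:(a,b)\in E\}$ has positive measure for a set of $a$ of positive measure. For each such $a$, Lemma A.1 shows that every $r_s(a,\cdot)$ is constant. Thus $\nabla_br_s$ vanishes on a set of positive measure, and hence everywhere. If $a$ is empty, the lemma applies directly. If $b$ is empty, there is nothing to prove.

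So every $r_s$ is a function of $c_{\le k}$ on all of $\mathbb R^d$. The second equation in (8) shows in the same way that every $r_s\circ H^{-1}$ is a function of $c'_{\le k}$.

**Step III (removing $t_k$).** Let $t$ and $u$ agree in their first $k-1$ entries, and put $B=\{z\in\mathbb R^d:r_t(z)>r_u(z)\}$. By Step II, $\mathbb 1_B$ is a function of $c_{\le k}$, and $(\mathbb 1_Br_t)\circ H^{-1}$ is a function of $c'_{\le k}$. Definition 2, applied first to $(Q'_t)$ and then to $(Q_t)$, gives
$$\int_Br_t\tilde Q_u=\int_Br_t\tilde Q_t=\int_BQ_t=\int_BQ_u=\int_Br_u\tilde Q_u .$$
These integrals are finite and $\tilde Q_u>0$, so the open set $B$ is empty. Exchanging $t$ and $u$ gives $r_t=r_u$. This completes the induction.

**Step IV (conclusion).** All the $r_t$ now equal one function $r$. Summing Eq. (7) over $t$ gives $r=1$ on $E$, so $w'_t\circ h=w_t$ on $E$. The pieces of positive measure cover almost all of $\mathbb R^d$, which proves the first claim. The second follows from Lemma 3.2. □

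### A.3 Proof of Theorem 4.3

**Landau's theorem** (Hempel, 1979; Jenkins, 1981). *If $F$ is holomorphic on the unit disc and omits $0$ and $1$, then*
$$|F'(0)|\le2|F(0)|\big(\big|\log|F(0)|\big|+A\big),\qquad A=\Gamma(1/4)^4/(4\pi^2)<4.38 .$$

*Proof of Theorem 4.3.* Let $r_t$ be the density of $S(t)$ divided by that of $S'(t)$. It is holomorphic and zero-free on $\Omega$. Equality of the observed laws gives $e'=r_1e$ and $1-e'=r_0(1-e)$ almost everywhere. By Fubini's theorem and continuity in $m$, for almost every $c$ we have
$$e(c)\,r_1(f(c,m))+(1-e(c))\,r_0(f(c,m))=1\quad\text{for all }m .$$

Let $x(s)$ be the extended path of Definition 3, and put $F(s)=e(C)r_1(x(s))$. Almost surely, $1-F(s)=(1-e(C))r_0(x(s))$ on $[0,1]$, and hence on the whole neighborhood. So $F$ omits $0$ and $1$, and it maps $[0,1]$ into $(0,1)$.

At each $s\in[0,1]$, apply Landau's theorem on a disc of radius $\rho$ to whichever of $F$ and $1-F$ is at most $1/2$ at $s$. The function $y(A-\log y)$ increases on $(0,1/2]$, so $|F'(s)|\le(A+\log2)/\rho\le5.08/\rho$. Almost surely $F(t)=e'(S(t))$ for $t=0,1$. Eq. (1) therefore gives
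$$\mathbb E[(T-e)e']=\mathbb E\big[e(1-e)(F(1)-F(0))\big]\le1.27\lambda .$$
By symmetry, $\mathbb E[(T-e')e]\le1.27\lambda'$. Since $\mathbb E[Te]=\mathbb E[e^2]$ and $\mathbb E[Te']=\mathbb E[e'^2]$, the two left sides sum to $\mathbb E(e-e')^2$. This proves Eq. (5).

Under the additional bounds, Eq. (3) gives $|ATE-ATE'|\le\eta^{-2}\mathbb E|e-e'|$, and Cauchy–Schwarz gives the last claim.

For the constant, use Example 1. All its densities are zero-free on $\{|\operatorname{Im}x|<\pi/\gamma\}$, so we may take $\lambda=\gamma^2/\pi$ and $\lambda'=0$. Here $e=1/2$ and $e'-1/2=\frac12\tanh(\gamma(X-\gamma/2)/2)$. Hence $\mathbb E(e-e')^2\sim\gamma^2/16$ as $\gamma\to0$. □

### A.4 Proof of Theorem 4.4

*Proof.* Put $\psi(\theta)=\int\mu_{\theta,t}q_{\theta,t}$. Let $\omega(x)$ be the supremum of $|\psi(\theta)-\psi(\theta')|$ over pairs in $\mathcal P$ with $\|\Phi_P-\Phi_{P'}\|\le x$. We first show that $\omega(x)\to0$ as $x\to0$.

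Take any sequence in $\mathcal P$. Along a subsequence, $\theta_j\to\theta$, and each cumulative product $W_{j,s}$ from Appendix A.2 converges weak-* in $L^\infty$ as a function of $c_{\le k}$. Almost everywhere, the limits satisfy $W_s\ge\eta$ and $\sum_{t_k}W_{(s,t_k)}=W_s$, with $W_\emptyset=1$. Their successive ratios define positive propensities, and hence a limit model $P$.

By Scheffé's lemma, $q_{\theta_j,t}\to q_{\theta,t}$ in $L^1$. By dominated convergence, this persists after multiplication by $\exp(i\xi\cdot f_{\theta_j})$ and by $\mu_{\theta_j,t}$. Pairing with the bounded weak-* convergent weights shows that $\Phi_{P_j}\to\Phi_P$ pointwise, and thus in norm. Also $\psi(\theta_j)\to\psi(\theta)$.

If $\omega$ did not tend to zero, we would obtain two limit models with the same $\Phi$ and different $\psi$. The first components of $\Phi$ determine the law of $(X,T)$, so Theorem 4.1 gives them the same weights. After deconvolution, the second components determine the signed measure $A\mapsto\mathbb E[Y\mathbb 1\{T=t,S\in A\}]$. Eq. (3) then gives them the same $\psi$, a contradiction.

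Finally, $\hat P$ can be selected measurably from a countable subfamily with dense image under $\Phi$. We have $\mathbb E\|\Phi_n-\Phi_P\|^2\le2/n$ and $\|\Phi_{\hat P}-\Phi_P\|\le2\|\Phi_n-\Phi_P\|+n^{-1/2}$. Since $\omega\le2$, the claim follows. □

### A.5 Proof of Theorem 5.1

#### A.5.1 Part I: Stability

For $P,P'\in\mathcal L$, let $\varepsilon=N(P,P')$ be the sum over $t\in\{0,1\}$ of:

- the absolute differences of the moments $\mathbb E[\mathbb 1\{T=t\}X^a]$, over multi-indices $|a|\le4$;
- the $L^2(\mathcal N(0,I_d))$ distance between the functions $\xi\mapsto\mathbb E[\mathbb 1\{T=t\}\exp(i\xi\cdot X)]$.

Put $\Gamma=\gamma-\gamma'$. We prove
$$|\Gamma|^5\lesssim\varepsilon,\qquad|1-2p|\,|\Gamma|^3\lesssim\varepsilon,\qquad|\Gamma|\lesssim_\kappa\varepsilon\ \text{ if }|\delta|\ge\kappa.\tag{9}$$
Since $\Gamma$ is bounded, we may assume that $\Gamma\ne0$ and that $\varepsilon\le c|\Gamma|$ for a small constant $c$.

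**Step I (a Gaussian direction).** Let $v=p(1-p)$, $R=X-\mathbb E[X\mid T]$ and $V=\operatorname{Cov}(R)$. Then
$$G-\mu=R+\delta(T-p),\qquad\Sigma=V+v\delta\delta^\top .$$
Within each arm, all moments of a given order are uniformly bounded, and so are the densities of unit projections of $G$. The latter bound keeps the eigenvalues of $V$ away from zero. The difference of the arm means of $X$ is $\gamma+\delta$, so $\delta'-\delta=\Gamma+O(\varepsilon)$.

Put $b=\Sigma^{-1}\gamma$. If $\gamma\ne0$, write $G-\mu=\zeta\gamma+G^\perp$, where $\zeta=b\cdot(G-\mu)/(b\cdot\gamma)$. Then $b\cdot G^\perp=0$, and the Gaussian variable $\zeta$ is independent of $G^\perp$. Since $e$ is invariant along $\gamma$, it is independent of $(G^\perp,T)$. Hence $b\cdot\delta=0$ and $b=V^{-1}\gamma$.

Let $\mathcal K_{j,t}$ be the $j$th cumulant tensor of $X$ given $T=t$. The same independence shows that contraction with $b$ annihilates
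$$\mathcal K_{2,1}-\mathcal K_{2,0},\qquad\mathcal K_{3,t},\qquad\mathcal K_{4,t}.\tag{10}$$
These conclusions are trivial if $\gamma=0$, and they also hold for $P'$.

Let $h=|V^{-1}\Gamma|\asymp|\Gamma|$ and $u=V^{-1}\Gamma/h$. The matrices $V^{-1}$ and the tensors (10) differ by $O(\varepsilon)$ between the models. Therefore, contracting any tensor in (10) with $u$ gives $O(\varepsilon/h)$. In each arm, the first four moments of $u\cdot R$ thus agree with those of $\mathcal N(0,u^\top Vu)$ up to $O(\varepsilon/h)$.

**Step II (the first two bounds).** Let $c_j(x)$ be the $j$th cumulant of $u\cdot R+x(T-p)$ under $P$. For bounded $x$, Step I gives
$$c_3(x)=v(1-2p)x^3+O(\varepsilon/h),\qquad c_4(x)=v(1-6v)x^4+O(\varepsilon/h).$$
Put $x_0=u\cdot\delta$ and $x_1=u\cdot\delta'$. Both cumulants vanish at $x_0$, since $G$ is Gaussian. Both are $O(\varepsilon)$ at $x_1$, since their counterparts under $P'$ vanish there.

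The coefficients $1-2p$ and $1-6v$ have no common zero, so $x_0^4+x_1^4\lesssim\varepsilon/h$. On the other hand, $x_1-x_0=h\,u^\top Vu+O(\varepsilon)\asymp h$. This proves $h^5\lesssim\varepsilon$.

For the second bound, use the exact formula
$$c_3(x)=\mathbb E(u\cdot R)^3+3xv\,(\mathcal K_{2,1}-\mathcal K_{2,0})(u,u)+v(1-2p)x^3 .$$
Subtracting its values at $x_0$ and $x_1$ gives $|1-2p|\,|x_1^3-x_0^3|\lesssim\varepsilon$. Since $|x_1^3-x_0^3|\ge|x_1-x_0|^3/4$, the bound follows.

**Step III (the third bound).** The vector $X-\gamma'T$ equals $G+\Gamma T$ under $P$, and it is Gaussian under $P'$. Comparing moments gives
$$\mu'=\mu+p\Gamma+O(\varepsilon),\qquad\Sigma'=\Sigma+v(\Gamma\delta^\top+\delta\Gamma^\top)+O(\varepsilon+|\Gamma|^2).$$
Let $\chi$ be the characteristic function of $G$. Up to $O(\varepsilon+|\Gamma|^2)$ in norm, the characteristic functions of $X-\gamma'T$ under $P$ and $P'$ are, respectively,
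$$\chi(\xi)+i(\xi\cdot\Gamma)\,\mathbb E[e(G)\exp(i\xi\cdot G)]\qquad\text{and}\qquad\chi(\xi)+i(\xi\cdot\Gamma)\,\chi(\xi)(p+iv\,\xi\cdot\delta).$$
The two characteristic functions differ by $O(\varepsilon)$. Hence $\|(\xi\cdot\Gamma)\Psi\|\lesssim\varepsilon+|\Gamma|^2$, where
$$\Psi(\xi)=\mathbb E\Big[\big(e(G)-p-v\,\delta^\top\Sigma^{-1}(G-\mu)\big)\exp(i\xi\cdot G)\Big].$$

If $\delta\ne0$, the bounded function $e$ cannot equal the nonconstant affine function subtracted from it. So $\Psi$ is nonzero on an open set, and $\|(\xi\cdot y)\Psi\|>0$ for every unit vector $y$.

Give $e$ the weak-* topology. The tuples $(\mu,\Sigma,e,y)$ that obey $0\le e\le1$, $|y|=1$, $|\delta|\ge\kappa$ and our bounds on $\mu,\Sigma,p$ form a compact metrizable set. As in Appendix A.4, the norm is continuous on this set, so it has a positive minimum. We obtain $|\Gamma|\lesssim_\kappa\varepsilon+|\Gamma|^2$. For small $\varepsilon$, the first bound lets us absorb $|\Gamma|^2$. Otherwise, boundedness of $\Gamma$ suffices. This proves Eq. (9).

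#### A.5.2 Part II: Upper Bounds

From a countable $N$-dense subclass of $\mathcal L$, choose $\hat P$ that minimizes the distance $N$ to the empirical law to within $n^{-1/2}$. Bounded eighth moments give $\mathbb E\,N(P,\hat P)\lesssim n^{-1/2}$. Eq. (9) and Jensen's inequality give the three rates for $\mathbb E|\hat\gamma-\gamma|$.

Estimate $(\tau,\beta)$ by least squares, projected onto the parameter bounds. The second moment matrix of $(1,T,X)$ is uniformly nonsingular, because $v$ and $V$ are. By Chebyshev's inequality, so is its empirical version, except with probability $O(1/n)$. The expected error of $(\hat\tau,\hat\beta)$ is therefore $O(n^{-1/2})$. Thus $\hat\tau+\hat\beta\cdot\hat\gamma$ attains all three rates.

#### A.5.3 Part III: Lower Bounds

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws have squared Hellinger distance at most $c/n$ for a small constant $c$, every estimator has, under one of them, expected error at least a constant times the difference of their targets. We take $d=2$, since independent Gaussian coordinates can be appended.

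Let $B=2T-1$. Under $P_0$, let $\mathbb P(T=1)=p_0\in\{1/2,1/4\}$ and $X\mid T\sim\mathcal N((0,B),I_2)$. Put $\Lambda(y)=\log\mathbb E_0\exp(yB)$, and define
$$\varrho(y)=\Lambda'(0)y+\tfrac12\Lambda''(0)y^2-\Lambda(y).$$
Since $0\le\Lambda''\le1$ and $\Lambda'''$ is bounded, we have $|\varrho(y)|\le y^2/2$ and $|\varrho(y)|\lesssim|y|^3$.

For a small angle $a$, set
$$C=X_1\cos a+X_2\sin a,\qquad M=-X_1\sin a+X_2\cos a,\qquad y_a=C\sin a .$$
Define $dP_a/dP_0=\exp(\varrho(y_a))/Z_a$, where the normalizing constant $Z_a$ tends to $1$ as $a\to0$.

Under $P_0$, the density of $C$ is proportional to $\exp(-c^2/2+\Lambda(c\sin a))$. Under $P_a$, it is therefore Gaussian. The tilt depends only on $C$, so $M\mid(C,T)\sim\mathcal N(B\cos a,1)$ still holds. With $Y=X_1+\mathcal N(0,1)$, the law $P_a$ has the form (6), with
$$\gamma=2\cos a\,(-\sin a,\cos a),\qquad ATE=-\sin2a .$$
For small $a$ it belongs to $\mathcal L$, and its treated fraction tends to $p_0$.

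The reflection $x_1\mapsto-x_1$ preserves $P_0$ and exchanges $y_a$ with $y_{-a}$. Hence $Z_a=Z_{-a}$, and
$$L:=\log\frac{dP_a}{dP_{-a}}=\varrho(y_a)-\varrho(y_{-a}).$$
Since $|y_{\pm a}|\le|a||x|$, we have $|L|\lesssim|a|^3|x|^3$.

If $p_0=1/2$, then $\varrho$ is even and $|\varrho'(y)|=|y-\tanh y|\le|y|^3/3$. Since $y_a+y_{-a}=2x_2\sin^2a$, the mean value theorem between $y_a$ and $-y_{-a}$ improves the bound to $|L|\lesssim|a|^5|x|^4$.

The squared Hellinger distance is at most $\frac14\int L^2\,d(P_a+P_{-a})$, and $dP_{\pm a}/dP_0\lesssim\exp(a^2|x|^2/2)$. It is therefore $O(a^{10})$ for $p_0=1/2$ and $O(a^6)$ for $p_0=1/4$. Taking $a$ to be a small multiple of $n^{-1/10}$ or of $n^{-1/6}$ proves the first two lower bounds.

For the third, take $\gamma=0$, $G\sim\mathcal N(0,I_2)$ and $e(x)=\frac14+\frac12\mathbb 1\{x_1>0\}$, so that $|\delta|=\sqrt{2/\pi}\ge\kappa$. Changing $\tau$ by a small multiple of $n^{-1/2}$ changes the ATE by the same amount, at squared Hellinger distance at most $c/n$. □

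## B Related Work

### B.1 Latent Post-Treatment Bias

Daoud et al. (2022) describe the problem for text under the name treatment leakage. Zhu et al. give the latent formulation used here and the closest identification result.

To compare the two theories, suppose that all densities are positive and continuous. By Bayes' rule, their Assumptions 2 and 3(iv) let the conditional law of $(T,Y)$ given $Z=z$ determine the sufficient statistics, and hence $z$. Now let $Y=\mu_T(Z)+$ independent noise, with continuous $\mu_t$. That conditional law is then determined by three continuous functions: $\mathbb P(T=1\mid z)$, $\mu_0(z)$ and $\mu_1(z)$. There is no continuous injection $\mathbb R^d\to\mathbb R^3$ for $d\ge4$, so their assumptions exclude this outcome model. Theorem 4.1 covers it.

### B.2 Identifiability of Deep Generative Models

The deconvolution step is that of Khemakhem et al. (2020). Analytic continuation from a single piece is used by Kivva et al. (2022) and Wu (2026) for piecewise affine decoders with Gaussian mixture priors. Burauel et al. (2024) apply that theory to discrete hidden confounding with a known causal order. These results do not cover our setting, because an arbitrary propensity score destroys the mixture form. Identification up to an affine map would also leave the pre-treatment directions undetermined. Comparing models through their transition map, and identifying a task without identifying the model, are ideas developed by Xi & Bloem-Reddy (2023).

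### B.3 Causal Order and Statistical Limits

Janzing et al. (2009) exploit an asymmetry between discrete and continuous variables in second-order exponential models, and Maeda et al. (2025) use density ratios for the same purpose. The simplest instance, that a nontrivial finite Gaussian mixture is not Gaussian, is a special case of Lemma A.1. Theorem 4.1 applies this asymmetry along unknown nonlinear fibers, with an unrestricted assignment mechanism and repeated treatments.

When the causal order is unknown, faithfulness alone does not yield uniformly consistent effect estimates (Robins et al., 2003; see also Zhao, 2026). Theorem 4.4 avoids this obstruction because Theorem 4.1 has no exceptional set of parameters. Slow rates caused by cancellation of low-order terms are familiar from singular likelihood problems (Rotnitzky et al., 2000) and overfitted mixtures (Ho & Nguyen, 2016). Theorem 5.1 determines the corresponding rates for latent post-treatment bias in the linear Gaussian model.
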